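# Learning from Interpretations and Learning from Entailment Are Incomparable for Horn Expressions of Unbounded Arity, Assuming Pseudorandom Functions in NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

First order Horn expressions are learned from equivalence and membership queries in two standard models. In one the examples are interpretations, given as lists of true atoms, and in the other they are clauses. We show that if pseudorandom functions exist in NC¹, then the two models are incomparable as soon as the arity of predicates is unbounded, however slowly it grows.

Let $r$ be the arity and $N$ the size of the problem. Non-recursive weakly range restricted expressions, which may have function symbols and equations in their antecedents, are learnable from entailment in time $N^{O(1)}$. Under the assumption, learning even a single such clause from interpretations takes time $N^{\Omega(r)}$. For a class of ground range restricted expressions the roles of the models are reversed. The lower bounds cover both Horn hypotheses and arbitrary polynomial time evaluable hypotheses, and are matched by $N^{O(r)}$ algorithms. For ground expressions with Horn hypotheses the lower bound is unconditional. With superlogarithmic arity, and under the same assumption, the models are incomparable already for definite clauses with no equations and no function symbols other than constants.

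## 1 Introduction

This paper compares two ways of applying exact learning [Ang88] to first order Horn expressions. In *learning from interpretations* [DRD94] an example is a finite structure, and it is positive if it is a model of the target. In *learning from entailment* [FP93] an example is a clause, and it is positive if the target implies it. The relation between these settings is a basic question in Inductive Logic Programming [DR97].

The main positive results come in pairs. Propositional Horn expressions are learnable in both models [AFP92, FP93]; reductions among their query types are studied in [ABT17]. Khardon obtained algorithms in both models for function free expressions [Kha99] and then for range restricted expressions with function symbols [Kha98]. In [Kha98] the entailment algorithm is derived from the interpretation algorithm by a reduction based on model finding. For a fixed signature, non-recursive function free expressions are learnable in polynomial time with either kind of example [RT97, CDK13].

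These results suggest that the choice of model is a matter of convenience. However, translating between the models involves enumerating all possible consequents, at a cost exponential in the arity $r$. An exponential dependence on $r$ appears in [Kha98] and remains in the improved bounds of [AK02]. We show that, under a standard cryptographic assumption, this cost of changing models is unavoidable in both directions.

We consider two classes, defined in Section 2. The class NR consists of non-recursive expressions in the weakly range restricted language of [Kha98]. The class GR consists of ground range restricted expressions over constants, with no constant repeated inside an atom. With $N$ denoting the total size of the signature, the target and the largest counter example, the learning times are as follows.

| Class | From entailment | From interpretations |
|---|---|---|
| NR | $N^{O(1)}$ | $N^{\Theta(r)}$ |
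| GR | $N^{\Theta(r)}$ | $N^{O(1)}$ |

The lower bounds hold for every sufficiently large fixed $r$ and assume pseudorandom functions in NC¹. They allow Horn expressions as hypotheses, and also any representation that can be evaluated in polynomial time. The bound for GR needs no assumption when the hypotheses are Horn expressions.

The main result is the lower bound for NR. It holds for one clause, whose truth in an interpretation can be checked in polynomial time. Known algorithms identify a non-recursive clause by multiplying examples and deleting facts, until the remaining partial function tables spell out the antecedent. Our clause prevents this in two steps. Its consequent makes a short query uninformative unless few objects take part. Its antecedent contains a polynomial size system of equations, every solution of which on few objects contains a *total* algebra obeying fixed laws. In such an algebra the rest of the clause reveals only a few values of the Boolean function it computes.

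The two polynomial algorithms are adaptations of known methods, from [RT97, CDK13] and from [AFP92, BHL95]. We include proofs since the dependence on arity matters here. Cryptographic lower bounds for learning go back to [Val84]. They were developed for membership queries in [AK95], and for logic programs without membership queries in [Coh95]. Flattening is due to [Rou92], and we take from [Kha98] the completion of partial tables by one extra object.

## 2 Preliminaries

### 2.1 Horn Expressions

A signature $\mathcal{S}=(P,F)$ has finitely many predicates and function symbols, and constants are function symbols of arity 0. We write $|\mathcal S|=|P|+|F|$ and let $r$ be the largest arity. The signature is part of the input to the learner.

An *atom* is an expression $p(t_1,\dots,t_k)$ with $p\in P$; equations are not counted as atoms. A *Horn clause* is a universally quantified implication. Its antecedent is a conjunction of atoms and equations, and its consequent is an atom or $\bot$ (false). The clause is *definite* if its consequent is an atom. A *Horn expression* is a conjunction of Horn clauses. The next two definitions follow [Kha98], except that we also call clauses with consequent $\bot$ range restricted.

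**Definition 2.1 (range restricted clauses)** *A clause without equations is range restricted if each term of its consequent occurs in its antecedent. The class $\mathcal H(\mathcal S)$ consists of conjunctions of definite range restricted clauses.*

**Definition 2.2 (weakly range restricted clauses)** *Consider a definite clause whose atoms have only variables as arguments and whose equations have the form $z=\varphi(x_1,\dots,x_k)$ with $\varphi\in F$. A variable is legal if it occurs in an atom of the antecedent, or on the right side of an equation whose left side is legal. The clause is weakly range restricted if all its variables are legal. The class $\mathcal H(\mathcal S,=)$ consists of conjunctions of such clauses.*

**Definition 2.3 (NR)** *Let the signature divide its predicates into input and output predicates. The class* NR *consists of the expressions in $\mathcal H(\mathcal S,=)$ that use only input predicates in antecedents and only output predicates in consequents.*

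A clause of NR is *determinate* if all its variables can be computed from those of the consequent by repeatedly applying its equations from right to left.

**Definition 2.4 (GR)** *Let $F$ contain only constants. The class* GR *consists of the conjunctions of range restricted clauses that have no variables and in which no constant occurs twice in one atom.*

### 2.2 Examples

An interpretation $I$ is given by a finite domain of *objects*, a table for each function symbol, and the list of its true atoms. The size of an interpretation, clause or expression is the number of symbols in it. The semantics is standard, and equations are interpreted as identity.

In learning from interpretations, the examples are interpretations, and $I$ is positive for $T$ if $I\models T$. In learning from entailment, the examples are Horn clauses, and $C$ is positive if $T\models C$. Section 6 treats the variant where examples must belong to $\mathcal H(\mathcal S)$.

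### 2.3 The Learning Models

A membership query returns the label of an example. An equivalence query presents a hypothesis $H$. The teacher answers "yes" if $H$ and the target $T$ label all examples alike, and otherwise returns a counter example of its choice. The learner succeeds when it receives "yes".

Let $N$ be the sum of $|\mathcal S|$, the size of $T$, and the size of the largest counter example received so far. A time bound in terms of $N$ must hold at every point of the run. Writing a query takes time at least its size.

Our algorithms are deterministic and use Horn hypotheses. Our lower bounds allow randomised learners that succeed with probability $2/3$ against every teacher. They also allow all *admissible* hypotheses, by which we mean either of the following:

- arbitrary Horn expressions over $\mathcal S$;
- any representation for which the label of an example can be computed in polynomial time.

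Both are needed, since Horn expressions can be hard to evaluate.

### 2.4 Pseudorandom Functions

**Assumption PRF.** *There are distributions $\mathcal F_n$ on functions $f:\{0,1\}^n\to\{0,1\}$, all having deterministic branching programs of size $n^{O(1)}$, such that every polynomial size family of oracle circuits has negligible advantage in distinguishing $f\sim\mathcal F_n$ from a uniformly random function.*

Functions in NC¹ have polynomial size branching programs [Bar89], so pseudorandom functions in NC¹ suffice. These exist if factoring Blum integers or the decisional Diffie–Hellman problem is hard for polynomial size circuits [NR04].

We use the assumption through one standard argument. Fix a learning model and a polynomially bounded $t=t(n)$. Suppose that each $f$ in the support of $\mathcal F_n$ is assigned a target $T_f$, possibly at random, over a signature that depends only on $n$. A *simulator* is a polynomial time procedure, with polynomial advice, that does not see $T_f$ and serves two kinds of requests.

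- **(S1)** Using an oracle for $f$, it answers a membership query of size at most $t$.
- **(S2)** Given an admissible hypothesis $H$ of size at most $t$ and a point $y\in\{0,1\}^n$, it outputs, without using the oracle, a symbol $\beta\in\{0,1,?\}$ and an example $E$. It claims that $E$ is a counter example to $H$ if $\beta\ne f(y)$.

Consider any adaptive sequence of membership queries of total size at most $t$ and at most $tn$ requests (S2). The simulator is *accurate* if all its answers and claims are correct with probability $1-o(1)$ over $T_f$, uniformly in $f$ and the sequence.

**Lemma 2.5** *Assume PRF and suppose that an accurate simulator exists. Let $N_n$ bound the total size of the signature, the target and any example output in (S2). Then no learner for the targets $T_f$ has a time bound whose value at $N_n$ is at most $t(n)$ for all large $n$.*

**Proof:** Given an oracle $f$, run the learner for $t$ steps and answer membership queries by (S1). At an equivalence query, draw $n$ independent uniform points and apply (S2) to each. If $\beta=f(y)$ for all of them, stop and accept. Otherwise return the example for a point with $\beta\neq f(y)$. Reject if the run ends in any other way.

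Let $f\sim\mathcal F_n$. With probability $1-o(1)$, the run is an initial part of an interaction with a correct teacher in which $N\le N_n$. The time limit then cannot cut the learner short. A successful learner reaches a hypothesis with no counter example, and at that point we accept, if we have not already done so. Thus we accept with probability at least $2/3-o(1)$.

Now let $f$ be uniformly random. Except with exponentially small probability, the points drawn at each equivalence query are distinct and have not been queried before. Each test then passes with probability at most $2^{-n}$, so we accept with probability $o(1)$. This contradicts PRF. ■

## 3 Non-Recursive Expressions

### 3.1 Learning from Entailment

A *diagram* consists of a finite set of objects, a set of facts of the forms $p(\bar a)$ and $a=\varphi(\bar a)$, and a *head* atom that is not one of the facts. We require that the facts give each $\varphi(\bar a)$ at most one value. Reading objects as variables makes a diagram into a definite clause.

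Conversely, take a definite clause, introduce an object for each term, and merge objects as dictated by the equations and by uniqueness of function values. In polynomial time this either shows that the clause is a tautology or produces an equivalent diagram. It preserves weak range restriction and determinacy. We regard the clauses of the target as diagrams.

A *homomorphism* of diagrams maps objects to objects, facts to facts and the head to the head. For diagrams with the same head predicate, the product $D\times D'$ is defined coordinatewise. A diagram maps to $D\times D'$ if and only if it maps to both factors.

Given a diagram $D$, define an interpretation $I(D)$ as follows. Add an object $*$ and let it be the value of every undefined function entry. The true input atoms are those among the facts. All output atoms are true, except for the head.

**Lemma 3.1** *For $T\in$ NR and a diagram $D$ the following are equivalent: (1) $T\models D$; (2) $I(D)\not\models T$; (3) some clause of $T$ maps homomorphically to $D$.*

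**Proof:** Clearly (3) implies (1). Since $I(D)$ falsifies $D$, (1) implies (2).

Assume (2), and take an assignment falsifying a clause of $T$. It sends the consequent to the head. A variable in an input atom is not sent to $*$. If the left side of an equation is not sent to $*$, then the equation is sent to a fact of $D$, so its arguments are not sent to $*$ either. All variables are legal, and hence the assignment is a homomorphism to $D$. ■

**Theorem 3.2** NR *is learnable from entailment in time $N^{O(1)}$, with an exponent independent of the arity. The membership queries are in $\mathcal H(\mathcal S,=)$, and every hypothesis clause is a homomorphic image of a clause of the target.*

**Proof:** Call a diagram *entailed* if $T$ implies it. Homomorphisms send legal objects to legal objects. By Lemma 3.1 we can therefore test a diagram as follows. If the head contains an object that is not legal, the answer is no. Otherwise delete the objects that are not legal, together with their facts, and ask a membership query.

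To *minimise* an entailed diagram, delete facts one at a time as long as it stays entailed, and then delete unused objects. The image of a target clause in the result is itself entailed, so it is the whole result. In particular a minimal diagram has size $O(|T|)$ and at most $|T|$ objects.

The hypothesis $H$ is the conjunction of a list $D_1,\dots,D_s$ of minimal entailed diagrams, initially empty. Since $T\models H$, every counter example $C$ is positive. It is definite, because a definite expression implies no clause with consequent $\bot$. Convert $C$ to a diagram. If some $D_i\times C$ is entailed, replace one such $D_i$ by a minimisation $D'$ of that product. Otherwise append a minimisation of $C$.

Associate with $D_i$ the nonempty set of target clauses that map to it. A replacement can only shrink this set. The set of an appended diagram is disjoint from all earlier sets, since otherwise a product would have been entailed. Hence $s$ is at most the number of clauses of $T$.

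In a replacement, the projection of $D'$ to $D_i$ has an entailed image, so it is onto both objects and facts. If it were injective it would be an isomorphism. Then $D_i$ would map to $C$, contradicting $H\not\models C$. Thus each replacement increases the number of objects, and each position in the list is replaced at most $|T|$ times. A product has at most $|D_i||C|$ objects and facts, so each round takes polynomial time. ■

An image of a determinate clause is determinate. It has at most one homomorphism to a given diagram, which is found by following the equations. So for determinate targets the hypotheses above can also be evaluated in polynomial time.

### 3.2 Forcing Totality

In this subsection an *algebra* is a set with a binary operation $+$ and unary operations $\mu_1,\dots,\mu_n$. No laws are assumed.

Let $R$ be the ring of all functions $\{0,1\}^n\to\mathbb F_2$. Write $\mathbf 0,\mathbf 1$ for the constant functions and $u_i$ for the $i$th coordinate. Then $R$ is an algebra with $\mu_i(g)=u_ig$. For $Y\subseteq\{0,1\}^n$, the functions $Y\to\mathbb F_2$ form an algebra $R_Y$ in the same way; it has one element when $Y$ is empty. Let $R^i$ be the subring of functions of the first $i$ coordinates, which we also view as functions on $\{0,1\}^i$.

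The first lemma combines hashing modulo primes [FKS84] with the usual probabilistic construction of universal sets [KS73].

**Lemma 3.3** *For $n\ge2$ there are sets $L_i\subseteq R^i$, $0\le i\le n$, of size $n^{O(1)}$, such that:*

1. *$\mathbf 0,\mathbf 1\in L_i$.*
2. *Fixing coordinate $i+1$ in a member of $L_{i+1}$ gives a member of $L_i$.*
3. *If $Y\subseteq\{0,1\}^i$ and $2^{|Y|}\le n$, then every function $Y\to\mathbb F_2$ is the restriction of a member of $L_i$.*

**Proof:** Let $j=\lfloor\log_2n\rfloor$, and let $\pi$ range over the first $nj^2$ primes. Choose a set $\Gamma_\pi$ of functions $\mathbb Z_\pi\to\mathbb F_2$ that contains both constant functions and an extension of every partial function defined on at most $j$ residues. There are at most $(2\pi+1)^j$ such partial functions, and a random function extends a given one with probability at least $1/n$. So $O(nj\log\pi)$ functions suffice.

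Let $L_i$ consist of all functions
$$y\mapsto\gamma\Big(s+\sum_{l\le i}2^{l-1}y_l \bmod \pi\Big),\qquad \gamma\in\Gamma_\pi,\quad s\in\mathbb Z_\pi .$$
The size bound and (1) are clear. Fixing the last coordinate only changes $s$, which gives (2).

For (3), read the members of $Y$ as integers. The product of their positive pairwise differences is less than $2^{nj^2}$, so one of our primes does not divide it. Modulo that prime the members of $Y$ are distinct, and (3) follows from the choice of $\Gamma_\pi$. ■

Let $G\subseteq R$ and let $A$ be an algebra. A map $\chi:G\to A$ *respects* $G$ if
$$\chi(g+h)=\chi(g)+\chi(h)\qquad\text{and}\qquad\chi(u_ig)=\mu_i(\chi(g))$$
whenever all arguments of $\chi$ in the respective equation belong to $G$.

**Lemma 3.4** *For $n\ge 2$ there is a set $G\subseteq R$ of size $n^{O(1)}$, containing $\mathbf 0$ and $\mathbf 1$, with the following properties.*

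1. *Every member of $G$ is obtained from $\mathbf 1$ by a sequence of operations that stays in $G$.*
2. *If $\chi:G\to A$ respects $G$ and $|\chi(G)|\le n$, then there are $Y\subseteq\{0,1\}^n$ with $2^{|Y|}\le n$ and an embedding of algebras $\iota:R_Y\to A$ such that $\iota(\mathbf 1)=\chi(\mathbf 1)$ and $\iota(R_Y)\subseteq\chi(G)$.*

**Proof:** For $0\le i<n$, form a *block of level $i$* by choosing at most six members of $L_i$ and two indices $j,j'\le i+1$, and closing under $+,\mu_j,\mu_{j'},\mu_{i+1}$. A block is spanned by products of six functions with eight monomials, so it has at most $2^{48}$ elements. Let $G$ be the union of all blocks. Its size is polynomial in $n$.

At level $i$ write
$$\mathrm{sel}(a,b)=a+\mu_{i+1}(a+b),$$
both in $R$ and in $A$. In $R$ this function equals $a$ where $u_{i+1}=0$ and $b$ where $u_{i+1}=1$. Put $K_i=\{\mathrm{sel}(a,b):a,b\in L_i\}$. Every member of $K_i$ lies in a block of level $i$. We have $L_i\subseteq K_i$, and $L_{i+1}\subseteq K_i$ by Lemma 3.3(2). Since $L_0=\{\mathbf 1+\mathbf 1,\mathbf 1\}$, property (1) follows by induction on the level.

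For (2), let $w=\chi(\mathbf 1)$ and $A_i=\chi(L_i)$. On each block, $\chi$ commutes with the operations under which the block is closed. We prove the following by induction on $i$.

> $A_i$ is closed under $+,\mu_1,\dots,\mu_i$. It is an $R^i$-module in which $u_j$ acts as $\mu_j$. Moreover $\chi(g)=g\cdot w$ for all $g\in L_i$.

This holds for $i=0$, since $A_0$ is a homomorphic image of $(\mathbb F_2,+)$. Assume it for some $i<n$, and let
$$B=\chi(K_i)=\{\mathrm{sel}(\alpha,\alpha'):\alpha,\alpha'\in A_i\}.$$

*Closure.* For $a,b,a',b'\in L_i$ the following hold in $R$:
$$\begin{aligned}
\mathrm{sel}(a,b)+\mathrm{sel}(a',b')&=\mathrm{sel}(a+a',\,b+b'),\\
\mu_j(\mathrm{sel}(a,b))&=\mathrm{sel}(\mu_j(a),\mu_j(b))\qquad(j\le i),\\
\mu_{i+1}(\mathrm{sel}(a,b))&=\mathrm{sel}(a+a,\,b).
\end{aligned}$$
Each equation is computed inside a single block. It therefore holds in $A$ with $\chi(a),\chi(b),\chi(a'),\chi(b')$ in place of $a,b,a',b'$. By induction, the arguments of sel on the right then lie in $A_i$. Hence $B$ is closed under $+,\mu_1,\dots,\mu_{i+1}$.

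*Laws.* Consider associativity and commutativity of $+$, the law $(x+x)+x'=x'$, and, for $j,j'\le i+1$, the laws
$$\mu_j(x+x')=\mu_j(x)+\mu_j(x'),\qquad \mu_j(\mu_j(x))=\mu_j(x),\qquad \mu_j(\mu_{j'}(x))=\mu_{j'}(\mu_j(x)).$$
All of these hold in $R$. An instance in $B$ involves at most three elements and two indices. Preimages of the elements in $K_i$ lie in a common block for those indices, so the instance holds in $B$. Thus $B$ is an $\mathbb F_2$-vector space with commuting idempotent linear maps $\mu_1,\dots,\mu_{i+1}$. Equivalently, it is a module over
$$\mathbb F_2[u_1,\dots,u_{i+1}]/(u_1^2-u_1,\dots,u_{i+1}^2-u_{i+1})=R^{i+1}.$$
This structure extends the one on $A_i\subseteq B$.

*Coverage.* Let $\psi:R^{i+1}\to B$ be the module map $\psi(g)=g\cdot w$. It agrees with $\chi$ on $L_i$ by induction. Both maps commute with sel on these arguments, so they agree on $K_i$, and $\psi$ is onto.

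The kernel of $\psi$ is an ideal of $R^{i+1}$, and so consists of the functions vanishing on some $Y\subseteq\{0,1\}^{i+1}$. Therefore $2^{|Y|}=|B|\le n$. By Lemma 3.3(3), $L_{i+1}$ meets every coset of the kernel. It follows that $A_{i+1}=\psi(L_{i+1})=B$, which completes the induction.

In the last step $\psi$ induces an isomorphism from $R_Y$ to $A_n$. This is the required $\iota$. ■

### 3.3 Learning from Interpretations

Fix $r\ge4$. The signature has function symbols $+,\mu_1,\dots,\mu_n$, a unary input predicate $d$, and an output predicate $q$ of arity $r$. Let $G$ be as in Lemma 3.4, and let $f$ be given by a branching program.

**The Target Clause:** The antecedent of $C_f$ has three parts.

1. There is a variable $z_g$ for each $g\in G$. We include all equations $z_{g+h}=z_g+z_h$ and $z_{u_ig}=\mu_i(z_g)$ whose subscripts are in $G$.
2. Each inner node $v$ of the program has variables $z_v,z'_v,z''_v$. If $v$ tests coordinate $i$ and has successors $v_0,v_1$, we include
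$$z'_v=z_{v_0}+z_{v_1},\qquad z''_v=\mu_i(z'_v),\qquad z_v=z_{v_0}+z''_v .$$
The two sinks use the variables $z_{\mathbf 0}$ and $z_{\mathbf 1}$.
3. We include $d(z)$ for every variable $z$ above, and $d(x_1),\dots,d(x_{r-2})$ for new variables $x_1,\dots,x_{r-2}$.

The consequent is $q(x_1,\dots,x_{r-2},z_{\mathbf 1},z_{\rm root})$. The clause is in NR, and it is determinate by Lemma 3.4(1).

Given the clause, one can decide $I\models C_f$ in polynomial time, with an exponent independent of $r$. For each value of $z_{\mathbf 1}$, compute the other $z$ variables and check their equations and atoms. Then count the listed $q$ atoms of the required form.

**The Examples:** For $y\in\{0,1\}^n$, let $I_y$ have domain $\mathbb F_2$ with its usual addition, and put $\mu_i(a)=y_ia$. The predicate $d$ is true everywhere, and $q$ is true exactly when its last argument is $0$. The size of $I_y$ is $O(n+r2^r)$.

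Both values of $z_{\mathbf 1}$ extend to solutions of the antecedent, and in them $z_{\rm root}=f(y)z_{\mathbf 1}$. Hence
$$I_y\models C_f\quad\text{if and only if}\quad f(y)=0. \tag{1}$$

**Lemma 3.5** *For any Horn expression $H$, one can decide $I_y\models H$ in polynomial time.*

**Proof:** The functions of $I_y$ are linear and its predicates are defined by linear equations over $\mathbb F_2$. The antecedent of a clause is therefore a linear system. A clause with consequent $\bot$ is false exactly when this system is solvable. A definite clause is false exactly when the system is solvable together with the negation of some equation defining the consequent. Over $\mathbb F_2$ this negation is again an equation, so Gaussian elimination applies. ■

**The Membership Queries:** We now show that short queries can be answered without seeing the program.

**Lemma 3.6** *Let $I$ have at most $n^{r-2}$ true $q$ atoms. Given the equations in part 1 of the antecedent and an oracle for $f$, one can decide $I\models C_f$ in polynomial time.*

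**Proof:** Let $D$ be the extension of $d$ in $I$. Call an object $w$ *good* if some $\chi:G\to D$ respects $G$ and has $\chi(\mathbf 1)=w$. By Lemma 3.4(1), $w$ determines $\chi$, so the good objects can be found in polynomial time. If there are none, the antecedent has no solution and $I\models C_f$.

Suppose that there is a good object, and let $o=\chi(\mathbf 0)$ for its map $\chi$. Then $o\in D$, $o+o=o$, and $\mu_i(o)=o$ for all $i$. Assigning $o$ to every $z$ variable satisfies the antecedent for all $\bar x\in D^{r-2}$, whatever the program is. A model must therefore have at least $|D|^{r-2}$ true $q$ atoms. If $|D|>n$, we conclude that $I\not\models C_f$.

Now let $|D|\le n$ and let $w$ be good. Lemma 3.4 gives a set $Y$ and an embedding $\iota$ of $R_Y$ into $I$, with image inside $D$ and $\iota(\mathbf 1)=w$. Working back from the sinks, the equations in part 2 force $z_v=\iota(f_v|_Y)$, where $f_v$ is the function computed from node $v$. All the values in part 2 lie in the image of $\iota$, so they satisfy $d$. Thus the antecedent has a solution with $z_{\mathbf 1}=w$ for each $\bar x\in D^{r-2}$, and every such solution has $z_{\rm root}=\iota(f|_Y)$.

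It remains to compute this object. For a binary string $s$ define $w_s$ by letting the empty string give $w$, and setting
$$w_{s1}=\mu_{|s|+1}(w_s),\qquad w_{s0}=w_s+w_{s1}.$$
Then $w_s$ is the image under $\iota$ of the indicator of the points of $Y$ with prefix $s$. It differs from $w+w=\iota(\mathbf 0)$ exactly when such a point exists. Extending only these strings finds $Y$ in polynomial time. We query $f$ on $Y$ and obtain
$$\iota(f|_Y)=\sum_{y\in Y,\ f(y)=1}w_y,$$
where the empty sum is $w+w$.

Finally, $I\models C_f$ if and only if $q(\bar x,w,\iota(f|_Y))$ is true for every good $w$ and all $\bar x\in D^{r-2}$. This is checked by counting. ■

**Theorem 3.7** *Assume PRF. There is $\varepsilon>0$ such that, for every fixed $r\ge4$, single determinate clauses of* NR *with arity $r$ cannot be learned from interpretations in time $O(N^{\varepsilon r})$ with admissible hypotheses.*

**Proof:** Let $t=n^{r/2}\le n^{r-2}$ and $T_f=C_f$. Lemma 3.6 implements (S1), with the equations for $G$ as advice. For (S2), output $E=I_y$, with $\beta=0$ if $H$ labels $I_y$ positive and $\beta=1$ otherwise. For Horn hypotheses the label is computed by Lemma 3.5. By (1), this simulator is always correct.

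There is a constant $a$, independent of $r$, such that we may take $N_n=n^a$ for all large $n$. With $\varepsilon=1/(4a)$, a time bound $O(N_n^{\varepsilon r})=O(n^{r/4})$ is eventually below $t$. Lemma 2.5 applies. ■

## 4 Ground Expressions

### 4.1 Learning from Interpretations

A ground expression is a propositional expression over as many as $|P||F|^r$ atoms. As in [BHL95], we discover the relevant atoms during learning. The extra difficulty is that several constants may denote one object, so a short interpretation can make very many ground atoms true.

Let $\mathrm{At}(T)$ be the set of atoms occurring in $T$. For a set $V$ of ground atoms, let $J_V$ be the interpretation whose objects are the constants and whose true atoms are those in $V$. (If there are no constants, GR is propositional and [AFP92] applies directly.)

**Lemma 4.1** *Let $T\in$ GR. Given $I$ and $K\subseteq\mathrm{At}(T)$, one can use membership queries to find, in polynomial time, a set $V\subseteq\mathrm{At}(T)$ such that $J_V$ and $I$ agree on $T$ and on every atom of $K$.*

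**Proof:** First discard the objects that no constant denotes. We use two operations.

To *prune*, repeatedly delete a listed atom that is not the value of a member of $K$ and whose deletion leaves the label unchanged. When no deletion is possible, each listed atom is the value of a member of $\mathrm{At}(T)$. So at most $|\mathrm{At}(T)|$ atoms remain.

To *split*, take a constant $c$ that shares its object $o$ with another constant, and let $c$ denote a new object $o'$. For each listed atom, add its at most $r$ variants in which exactly one occurrence of $o$ is replaced by $o'$. This preserves the truth value of every ground atom in which $c$ occurs at most once, and hence of every member of $\mathrm{At}(T)$.

Prune, and then alternately split and prune until the constants denote distinct objects. There are at most $|F|$ rounds, each on an interpretation of polynomial size. The result is the required $J_V$. ■

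**Theorem 4.2** GR *is learnable from interpretations in time $N^{O(1)}$, with an exponent independent of the arity, using ground Horn hypotheses.*

**Proof:** We use the theorem of [AFP92]: propositional Horn expressions, with $\bot$ allowed as a consequent, are learnable with Horn hypotheses in time polynomial in the numbers of clauses and variables.

Maintain $K\subseteq\mathrm{At}(T)$, initially empty. Setting the atoms outside $K$ to false turns $T$ into a propositional Horn expression $T_K$ with no more clauses than $T$. Run the algorithm of [AFP92] for $T_K$. Answer its membership query $V\subseteq K$ by asking about $J_V$, and pass its hypotheses to the equivalence oracle.

Given a counter example $I$, apply Lemma 4.1. The hypothesis uses only atoms of $K$, so $J_V$ is also a counter example. If $V\subseteq K$, return it to the propositional algorithm. Otherwise add $V$ to $K$ and restart. There are at most $|\mathrm{At}(T)|$ restarts, and each run receives only correct answers for $T_K$. ■

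### 4.2 Learning from Entailment

For a Horn clause $C$, let $J(C)$ be the following interpretation. Its objects are the constants of the signature and the variables of $C$, identified according to the equations of $C$. Its true atoms are those of the antecedent. For ground $T$, we have $T\models C$ exactly when forward chaining with $T$ from $J(C)$ reaches $\bot$ or the consequent. Indeed, chaining is sound, and if it reaches neither then it ends in a model of $T$ that falsifies $C$.

The idea of the lower bound is to store the intermediate results of a computation in atoms that the learner cannot guess. The signature has constants $c_1,\dots,c_n$, unary predicates $e_1,\dots,e_n$, nullary predicates $b$ and $a_i^0,a_i^1$ for $i\le n$, and a predicate $q$ of arity $r$. Call $e_i(c_i)$ the *tag* of $c_i$, and let $\Delta$ be the set of all tags. For $y\in\{0,1\}^n$ put $W_y=\{a_i^{y_i}:i\le n\}$.

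**The Circuit:** Given $f$, build a monotone circuit $M_f$ with binary AND and OR gates whose inputs are the tags and the atoms $a_i^0,a_i^1$. It outputs 1 exactly when all of the following hold:

- all tags are true;
- each pair $a_i^0,a_i^1$ has a true member;
- either some pair has two true members, or the true members form a set $W_y$ with $f(y)=1$.

Such a circuit has polynomial size. Push the negations in a circuit for $f$ to the inputs, replace literals by the atoms $a_i^0,a_i^1$, and add the tests on tags and pairs. Its output on any input can be found with at most one query to $f$. Monotone encodings of this kind are standard; see [DLM+09].

**The Target:** Give the gates distinct *names*, chosen uniformly at random among the ground $q$ atoms with $r$ distinct arguments. An input of the circuit is its own name. Take the following clauses:

- $h_1\wedge h_2\to h$ for an AND gate named $h$ with predecessors named $h_1,h_2$;
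- $h_1\to h$ and $h_2\to h$ for an OR gate;
- $h\to b$ for the output gate.

Add to each antecedent the tags of all constants in its clause. Finally, include the clauses $e_i(c_j)\to\bot$ for $i\ne j$. The resulting expression $T_f$ is in GR and has at most $3r$ distinct terms in each clause.

For a query $C$, call a constant *tagged* if its tag is true in $J(C)$. Call $C$ *conflicting* if $e_i(c_j)$ is true in $J(C)$ for some $i\neq j$. Conflicting clauses are implied by $T_f$.

If $C$ is not conflicting, a tagged constant shares its object with no other constant. So each $q$ atom occurring in $C$ has the same value in $J(C)$ as at most one ground atom over tagged constants. We say that $C$ *mentions* these ground atoms.

**Lemma 4.3** *Suppose that $C$ is not conflicting and mentions no gate name. Then $T_f\models C$ if and only if either the consequent is true in $J(C)$, or the consequent is $b$ and $M_f$ outputs 1 on the inputs true in $J(C)$.*

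**Proof:** No $e_i$ atom is ever derived, so chaining does not reach $\bot$. Only clauses whose constants are all tagged can fire, and no gate name over tagged constants is true at the start. By induction, every derived $q$ atom is a name, over tagged constants, of a gate with value 1. None of these is the consequent, since it would be mentioned. Also, $b$ is derived only if $M_f$ outputs 1.

Conversely, if $M_f$ outputs 1 then all constants are tagged. Chaining then evaluates the whole circuit and derives $b$. ■

**Theorem 4.4** *There are $\varepsilon>0$ and $r_0$ such that the following hold for every fixed $r\ge r_0$, for targets in* GR *with arity $r$ and at most $3r$ distinct terms per clause.*

1. *Assuming PRF, they cannot be learned from entailment in time $O(N^{\varepsilon r})$ with admissible hypotheses.*
2. *Unconditionally, they cannot be learned from entailment with Horn hypotheses and queries of total size $O(N^{\varepsilon r})$, whatever the running time.*

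**Proof:** Let $t=n^{r/2}$. For (S1), answer "yes" to a conflicting clause, and otherwise answer according to the criterion in Lemma 4.3.

For (S2), let $E_y$ be the clause $\Delta\wedge W_y\to b$. It is implied by $T_f$ exactly when $f(y)=1$. If $H$ comes with a polynomial time evaluator, output $E_y$ and let $\beta$ be the label that $H$ gives it.

If $H$ is a Horn expression, test it in $J_{\Delta\cup W_y}$. In this interpretation $q$ is empty and $e_i(x)$ means $x=c_i$. Each antecedent therefore reduces to false or to a system of equations between variables and constants. So a falsified ground instance, if there is one, can be found in polynomial time. There are three cases.

- No instance is falsified. Then $H\not\models E_y$, and we output $\beta=0$ and $E_y$.
- The instance found has consequent $b$. Then $H\models E_y$, and we output $\beta=1$ and $E_y$.
- The instance found has another consequent $\alpha$; if this is $\bot$, replace it by $\alpha=e_1(c_2)$. Output $\beta={?}$ and the clause $\Delta\wedge W_y\to\alpha$. This clause is implied by $H$. By Lemma 4.3 it is not implied by $T_f$ unless $\alpha$ is a gate name.

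Choose $a$, independent of $r$, such that $n^a$ bounds both $N_n$ and the number of gates for large $n$. The responses of the simulator do not depend on the names. The queries and the clauses it outputs mention at most $2tn$ atoms. For large $n$, each name is uniform over at least $n^r/2$ atoms. The probability that some name is mentioned is therefore at most
$$4n^{a+1-r/2},$$
which is $o(1)$ for $r\ge 2a+4$. The simulator is thus accurate. Part (1) follows from Lemma 2.5 with $\varepsilon=1/(4a)$.

For (2), let $f$ be the constant 1 and answer membership queries as above. For large $n$, a Horn hypothesis $H$ of size at most $t$ has fewer than $2^n$ clauses. If some $J_{\Delta\cup W_y}$ satisfies $H$, return the positive counter example $E_y$.

Otherwise one clause of $H$ is falsified by both $J_{\Delta\cup W_y}$ and $J_{\Delta\cup W_{y'}}$ for some $y\ne y'$. Put $W=W_y\cap W_{y'}$. The nullary atoms in the antecedent of that clause lie in $W$, and the other predicates do not depend on $y$. Hence the instance falsified by $J_{\Delta\cup W_y}$ is also falsified by $J_{\Delta\cup W}$.

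Let $\alpha$ be its consequent, again using $e_1(c_2)$ in place of $\bot$, and return $\Delta\wedge W\to\alpha$. This clause is implied by $H$. Since $W$ misses one of the pairs, $M_f$ outputs 0 on $\Delta\cup W$. So $T_f$ does not imply the clause unless $\alpha$ is a gate name.

These responses are also independent of the names. By the same estimate, with probability $1-o(1)$ they are correct for queries of total size $t$, and no equivalence query is answered "yes". ■

## 5 Comparing the Models

We first check that the exponents in the lower bounds have the right order. The translations are those of [Kha98, Kha99], specialised to our classes.

**Lemma 5.1** NR *is learnable from interpretations, and* GR *is learnable from entailment, in time $N^{O(r)}$ for $r\ge 1$.*

**Proof:** For NR, run the algorithm of Theorem 3.2. By Lemma 3.1, a diagram $D$ can be tested by a query about $I(D)$, which has size $N^{O(r)}$. Since $T\models H$, a counter example $I$ satisfies $H$ and falsifies $T$. Form the diagrams whose facts are the input atoms and function entries of $I$, and whose head is an output atom false in $I$. None is implied by $H$, and at least one is implied by $T$. Testing them all finds a clause counter example.

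For GR, run the algorithm of Theorem 4.2. In its queries every object is denoted by a constant. Describe such an $I$ by a conjunction $B$ of its equations between constants and one ground atom for each listed atom. Then $I\models T$ if and only if $T\not\models B\to\alpha$ for $\alpha=\bot$ and for every ground atom $\alpha$ false in $I$. This takes $N^{O(r)}$ queries.

Given a clause counter example $C$, close $J(C)$ under whichever of $H$ and $T$ does not imply $C$. For $T$, this is done by asking which ground atoms follow from the antecedent of $C$. The result satisfies one of the two expressions and falsifies $C$, so it falsifies the other. ■

For a function $\rho$, let $\mathrm{NR}_\rho$ and $\mathrm{GR}_\rho$ be the restrictions of the two classes to signatures of arity at most $\rho(|\mathcal S|)$.

**Theorem 5.2** *If $\rho$ is bounded, then $\mathrm{NR}_\rho$ and $\mathrm{GR}_\rho$ are learnable in polynomial time in both models. If $\rho(s)\to\infty$ and PRF holds, then with admissible hypotheses:*

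1. *$\mathrm{NR}_\rho$ is learnable in polynomial time from entailment but not from interpretations.*
2. *$\mathrm{GR}_\rho$ is learnable in polynomial time from interpretations but not from entailment.*

**Proof:** The positive statements are Theorems 3.2 and 4.2 and Lemma 5.1. Suppose that a learner in one of the remaining cases runs in time $O(N^c)$. Fix a sufficiently large $r$ with $\varepsilon r\ge c$. The signatures in Theorems 3.7 and 4.4 have at least $n$ symbols, so they obey the bound $\rho$ for all large $n$. The proofs of those theorems then give a contradiction. ■

## 6 Removing Equations and Function Symbols

So far we have used function symbols and equations for one separation, and the consequent $\bot$ for the other. All three can be removed, keeping only constants, if the arity is somewhat larger. Flattening loses the uniqueness of function values, and a non-recursive clause cannot state the uniqueness axiom. It can, however, make a violation of the axiom too expensive to write down.

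**Theorem 6.1** *Assume PRF and let $\rho(s)/\log s\to\infty$. Consider signatures of arity at most $\rho(|\mathcal S|)$, and require targets and example clauses to be in $\mathcal H(\mathcal S)$. Then, with admissible hypotheses:*

1. *Non-recursive expressions without function symbols are learnable in polynomial time from entailment but not from interpretations.*
2. *The definite expressions in* GR *are learnable in polynomial time from interpretations but not from entailment.*

**Proof:** Without function symbols, the queries of Theorem 3.2 contain no equations and lie in $\mathcal H(\mathcal S)$. Together with Theorem 4.2, this gives the positive statements.

For the lower bound in (1), fix $r\ge 4$, and let $t=n^{r/2}$ and $\ell=\lceil r\log_2n\rceil$. Replace every equation $z=\varphi(\bar x)$ of $C_f$ by an atom $\varphi_p(\bar x,z)$ with a new input predicate. Introduce an output predicate $q'$ of arity $\ell$, and for each former function symbol $\varphi$ add the clause
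$$\varphi_p(\bar x,z_1)\wedge\dots\wedge\varphi_p(\bar x,z_\ell)\to q'(z_1,\dots,z_\ell).$$

Consider a membership query $J$ of size at most $t$. If some $\varphi_p$ gives two values to the same arguments, a model would need at least $2^\ell>t$ atoms, so the answer is no. Otherwise the new clauses are checked directly. Complete the partial functions of $J$ by an object $*$ on which $d$ is false. Every variable of $C_f$ occurs in a $d$ atom, so $J$ satisfies the flattened clause exactly when the completion satisfies $C_f$. The completion has no new $q$ atoms, and Lemma 3.6 applies.

As examples use the flattened $I_y$, with $q'$ true on the two constant tuples. These satisfy the new clauses, so equation (1) remains valid. All their predicates are defined by linear equations, so the proof of Lemma 3.5 applies as well.

We thus have an accurate simulator with $N_n\le n^a$, for a constant $a$ independent of $r$. The signatures obey the bound $\rho$ for large $n$. Given a time bound $O(N^c)$, choose $r>2ac$ and apply Lemma 2.5.

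For the lower bound in (2), omit the clauses $e_i(c_j)\to\bot$ from $T_f$, and treat no query as conflicting. Queries now have no equations, so distinct constants denote distinct objects of $J(C)$, and the proof of Lemma 4.3 goes through. All counter examples used in Theorem 4.4 are in $\mathcal H(\mathcal S)$. That theorem, and the argument of Theorem 5.2, therefore apply unchanged. ■

## 7 Discussion

The two lower bounds have complementary causes. An interpretation that satisfies the target must list every consequence of its facts. This exposes intermediate atoms that an entailment teacher never needs to reveal, which is why GR is easy from interpretations. The same requirement applies to the learner's own queries. A clause asks about one consequence, whereas an interpretation must account for all of them, and for NR this can make every useful query too long. In particular, Theorem 4.4(2) shows without any assumption that a reduction from entailment to interpretations that keeps Horn hypotheses, such as the one in [Kha98], must in general pay a factor $N^{\Omega(r)}$.

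Three questions remain. The lower bound for NR at slowly growing arity uses function symbols and equations, and we do not know whether it holds for function free clauses below logarithmic arity. Our bounds for NR are superpolynomial but not exponential, and leave open a quasi-polynomial algorithm from interpretations for unrestricted arity. Finally, the lower bound for NR is computational, and we do not know whether this class also needs queries of superpolynomial total size when the hypotheses are Horn expressions.

## References

[ABT17] M. Arias, J. L. Balcázar, and C. Tîrnăucă. Learning definite Horn formulas from closure queries. *Theoretical Computer Science*, 658:346–356, 2017.

[AFP92] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

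[AK02] M. Arias and R. Khardon. Learning closed Horn expressions. *Information and Computation*, 178:214–240, 2002.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Bar89] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.

[BHL95] A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50:32–40, 1995.

[CDK13] B. ten Cate, V. Dalmau, and P. G. Kolaitis. Learning schema mappings. *ACM Transactions on Database Systems*, 38(4), article 28, 2013.

[Coh95] W. Cohen. PAC-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, 2:541–573, 1995.

[DLM+09] D. Dachman-Soled, H. K. Lee, T. Malkin, R. A. Servedio, A. Wan, and H. Wee. Optimal cryptographic hardness of learning monotone functions. *Theory of Computing*, 5:257–282, 2009.

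[DR97] L. De Raedt. Logical settings for concept learning. *Artificial Intelligence*, 95:187–201, 1997.

[DRD94] L. De Raedt and S. Džeroski. First order jk-clausal theories are PAC-learnable. *Artificial Intelligence*, 70:375–392, 1994.

[FKS84] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31:538–544, 1984.

[FP93] M. Frazier and L. Pitt. Learning from entailment: An application to propositional Horn sentences. In *Proceedings of the International Conference on Machine Learning*, pages 120–127, 1993.

[Kha98] R. Khardon. Learning range restricted Horn expressions. Technical Report ECS-LFCS-98-395, University of Edinburgh, 1998. A version appeared in EuroCOLT 1999.

[Kha99] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37:241–275, 1999.

[KS73] D. J. Kleitman and J. Spencer. Families of k-independent sets. *Discrete Mathematics*, 6:255–262, 1973.

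[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

[Rou92] C. Rouveirol. Extensions of inversion of resolution applied to theory completion. In S. Muggleton, editor, *Inductive Logic Programming*. Academic Press, 1992.

[RT97] C. Reddy and P. Tadepalli. Learning Horn definitions with equivalence and membership queries. In *International Workshop on Inductive Logic Programming*, LNAI 1297, pages 243–255, 1997.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
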